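# On Approximating Maximum Likelihood for Latent Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent tree models include mixtures of product distributions, hierarchical latent class models and the general Markov model of phylogenetics. Even when the tree is known, their parameters are usually fitted by heuristics such as EM. An approximation scheme for maximum likelihood was recently obtained for the two-state symmetric model, which has one parameter per edge. We settle whether such a scheme exists for arbitrary conditional probability tables. Unless P = NP it does not: for every fixed number $q\ge3$ of hidden states, the optimal negative log-likelihood is hard to approximate within an absolute constant factor, even on binary trees with binary observations. On the positive side, we give polynomial-time approximation schemes (1) when the number of hidden variables is bounded, and (2) for the general Markov model when no observed symbol is rare. The first scheme covers mixtures of any fixed number of product distributions, on arbitrary data and with no lower bound on any probability.

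## 1 Introduction

**Context.** A latent tree model explains observed variables through a tree of hidden ones (Zhang, 2004; Zwiernik, 2017). With one hidden variable it is a mixture of product distributions, also called a latent class model. On a binary tree with four states it is the general Markov model of DNA evolution (Barry and Hartigan, 1987). Its parameters are normally estimated by maximum likelihood, using local methods such as EM (Dempster et al., 1977). Learning algorithms with guarantees are known when the data come from the model (Mossel and Roch, 2006; Feldman et al., 2008; Clancy et al., 2025). Much less is known for arbitrary data.

**Problem.** Given a tree and a data set, we want parameters whose negative log-likelihood is within a factor $1+\varepsilon$ of the minimum. Finding the best *tree* is NP-hard (Chor and Tuller, 2006; Roch, 2006), and Chor and Tuller asked about the complexity of the version where the tree is given. For the two-state symmetric (Cavender–Farris–Neyman) model, Foroughmand-Araabi and Goliaei (2026) give an approximation scheme on a fixed tree, together with limits on fully polynomial approximation.

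The models used in machine learning have unrestricted tables. To our knowledge, the existence of a scheme for them was open even with a single hidden variable. In that case the closest results concern hard clustering under KL divergence. Chaudhuri and McGregor (2008) obtain a logarithmic ratio, and Ackermann et al. (2010) obtain a scheme when all input probabilities are bounded away from zero. Categorical samples violate this condition, since each of their coordinates is a point mass.

**Our results.** The number $q$ of hidden states is fixed throughout.

1. For every $q\ge3$, the problem is NP-hard to approximate within an absolute constant factor. This holds on binary trees with binary observations, and for the general Markov model of DNA.

2. With a bounded number of hidden variables there is a polynomial-time approximation scheme, for arbitrary data and arbitrary alphabets. It cannot be made fully polynomial unless P = NP, even for mixtures of two product distributions.

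3. The general Markov model has an approximation scheme on all binary trees if every symbol has frequency bounded below at every leaf.

The first result shows that neither restriction can simply be dropped.

**Organization of the paper.** Section 2 fixes notation and Section 3 defines the problem. Section 4 presents the hardness results and Section 5 the approximation schemes. Section 6 lists open questions. The appendix contains the full proofs.

## 2 Background

A *latent tree* is a rooted tree $T$ whose leaves $1,\dots,n$ are observed and whose internal nodes are hidden. Each hidden node has $q$ states and each leaf has a finite alphabet. We write $\mathrm{pa}(v)$ for the parent of $v$.

A *model* $\theta$ consists of a distribution for the root and a table $\theta_v(\cdot\mid a)$ for every other node $v$, where $a$ ranges over the states of $\mathrm{pa}(v)$. The product of these is a distribution $P_\theta$ on assignments to all nodes. For an assignment $y$ to the leaves, $P_\theta(y)$ is the marginal probability. The *general Markov model* is the case where every leaf has $q$ symbols.

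A *data set* is a list $y^1,\dots,y^k$ of leaf assignments, called *samples*, with repetitions written out. Logarithms, entropies $H$ and mutual informations $I$ are in base $e$. Conditioning on the parent of the root is vacuous.

## 3 Approximate Maximum Likelihood

Define
$$\mathrm{cost}(\theta)=-\sum_{j=1}^k\ln P_\theta(y^j),\qquad \mathrm{opt}=\min_\theta\mathrm{cost}(\theta).$$
The problem is trivial if all samples are equal. We assume they are not, so $\mathrm{opt}\ge\ln4>1$.

| PROBLEM: | $(q,\varepsilon)$-Max-Likelihood |
|---|---|
| INPUT: | A latent tree with $q$ states per hidden node, and a data set |
| OUTPUT: | A model $\theta$ with $\mathrm{cost}(\theta)\le(1+\varepsilon)\,\mathrm{opt}$ |

An *extension* of the data is a random pair $(J,X)$, where $J$ is uniform in $\{1,\dots,k\}$ and $X$ assigns states to all nodes, agreeing with $y^J$ on the leaves. We use the variational view of EM (Neal and Hinton, 1998).

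**Lemma 1.** *We have*
$$\mathrm{opt}=k\min_{(J,X)}\Big[\sum_vH(X_v\mid X_{\mathrm{pa}(v)})-H(X\mid J)\Big].$$
*The minimum is attained by drawing $X$ from the posterior of an optimal model $\theta^*$ given $y^J$. For this extension, $\theta^*_v(\cdot\mid a)$ is the law of $X_v$ given $X_{\mathrm{pa}(v)}=a$ whenever that event has positive probability, and $\mathrm{opt}=k\sum_vI(X_v;J\mid X_{\mathrm{pa}(v)})$.*

*Proof.* Gibbs' inequality gives $\mathrm{cost}(\theta)\le k\,(\mathbb E[-\ln P_\theta(X)]-H(X\mid J))$, with equality for the posterior. For a fixed extension, the right side is minimized exactly when the tables are the conditional laws. This proves all but the last identity. Given $J$, the posterior is Markov along $T$, so $H(X\mid J)=\sum_vH(X_v\mid X_{\mathrm{pa}(v)},J)$, and the identity follows. ∎

**Example 1.** Take one hidden node with two leaves. Let $k-1$ samples read $00$ and one read $11$. Giving the exceptional sample a state of its own costs $\ln k+O(1)$. Putting all samples in one state costs $2\ln k+O(1)$. Thus a state of probability $1/k$ can change the cost by a constant factor.

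## 4 The Complexity of Maximum Likelihood on Latent Trees

Our main hardness result makes exceptional samples compete for such states.

**Theorem 1.** *There is $\varepsilon_0>0$ such that, for every $q\ge3$, $(q,\varepsilon_0)$-Max-Likelihood has no polynomial-time algorithm unless P = NP. This holds on binary trees, both with binary leaves and in the general Markov model.*

*Proof sketch.* We reduce from vertex cover. As in Tuffley and Steel (1997) and Roch (2006), we add $N$ copies of a few background samples, so that each deviation from them costs about $\ln N$.

Every edge of the graph is a sample that deviates three times: once at a gadget for each endpoint, and once by changing from one background to another. It can combine the change with one of the other deviations if the corresponding gadget frees a state for it. Freeing a state costs $\ln N$, however many samples use it. The optimum is therefore close to proportional to $2|E|+\tau$, where $\tau$ is the vertex cover number. ∎

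With one hidden variable a weaker form of hardness remains. Its proof adapts the reduction of Aloise et al. (2009) for 2-means.

**Proposition 1.** *Unless P = NP, $(2,\varepsilon)$-Max-Likelihood cannot be solved in time polynomial in the input size and $1/\varepsilon$, even with one hidden node and binary leaves.*

## 5 Tractable Cases

The instances of Theorem 1 have many hidden variables and very rare symbols. We show that removing either feature yields an approximation scheme.

### 5.1 Few hidden variables

**Theorem 2.** *Fix $q$, $h$ and $\varepsilon>0$. Then $(q,\varepsilon)$-Max-Likelihood can be solved in deterministic polynomial time on trees with at most $h$ hidden nodes.*

*Proof sketch.* As is common in clustering (Inaba et al., 1994; Ackermann et al., 2010), we guess a constant number of samples from each hidden state. They estimate the large table entries well, but say almost nothing about the small ones.

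We find the small entries with a convex program. If a sample uses an entry $\lambda$ with posterior weight $x$, we replace the nonconvex term $x\ln(1/\lambda)$ by $x\max\{W,\ln(x/\lambda)\}$, for a large constant $W$. We then discard small weights, as in the filtering method of Lin and Vitter (1992). For the remaining weights, the error $\ln(1/x)$ is at most $\varepsilon W$. ∎

### 5.2 No rare symbols

**Definition 1.** A data set for the general Markov model is *$\beta$-frequent* if, at every leaf, each of the $q$ symbols occurs in at least $\beta k$ samples.

This condition concerns only the data. The optimal tables may still have arbitrarily small entries.

**Theorem 3.** *Fix $q$, $d$ and $\beta,\varepsilon>0$. Consider trees in which every hidden node has at least two children, at most $d$ of them hidden. On these trees, $(q,\varepsilon)$-Max-Likelihood can be solved in polynomial time for $\beta$-frequent data.*

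*Proof sketch.* A $q$-state variable that nearly determines a leaf with $q$ frequent symbols is nearly determined by that leaf. Hence we can cut an edge by routing it through a copy of a leaf below it. We cut at regularly spaced depths, as in approximation algorithms for tree alignment and Steiner trees (Wang et al., 1996; Borchers and Du, 1997). Each piece is then solved by the algorithm of Theorem 2. ∎

## 6 Conclusions and Future Work

Unless P = NP, maximum likelihood with unrestricted tables has no approximation scheme once hidden variables have three states. It does have one for latent class models, and for the general Markov model on data without rare symbols. The exponents in our running times are very large, so the schemes are not practical as they stand. Several questions remain.

1. Is there a scheme for $q=2$ on all trees and all data?
2. Is there a constant-factor approximation for every fixed $q$?
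3. Can the running time in Theorem 2 be reduced to $f(q,h,\varepsilon)$ times a fixed polynomial?

## References

- M. Ackermann, J. Blömer, C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 2010.
- P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.*, 2000.
- D. Aloise, A. Deshpande, P. Hansen, P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 2009.
- D. Barry, J. Hartigan. Statistical analysis of hominoid molecular evolution. *Statistical Science*, 1987.
- P. Bonsma, H. Broersma, V. Patel, A. Pyatkin. The complexity of finding uniform sparsest cuts in various graph classes. *J. Discrete Algorithms*, 2012.
- A. Borchers, D.-Z. Du. The k-Steiner ratio in graphs. *SIAM J. Comput.*, 1997.
- K. Chaudhuri, A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.
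- B. Chor, T. Tuller. Finding a maximum likelihood tree is hard. *J. ACM*, 2006.
- D. Clancy, H. Lyu, S. Roch. Sample complexity of branch-length estimation by maximum likelihood. *ICML*, 2025.
- A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
- M.-H. Foroughmand-Araabi, S. Goliaei. Small maximum likelihood on fixed Cavender-Farris-Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784, 2026.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
- J.-H. Lin, J. Vitter. ε-approximations with minimum packing constraint violation. *STOC*, 1992.
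- D. Matula, F. Shahrokhi. Sparsest cuts and bottlenecks in graphs. *Discrete Appl. Math.*, 1990.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
- R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
- S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM TCBB*, 2006.
- C. Tuffley, M. Steel. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. *Bull. Math. Biol.*, 1997.
- L. Wang, T. Jiang, E. Lawler. Approximation algorithms for tree alignment with a given phylogeny. *Algorithmica*, 1996.
- N. L. Zhang. Hierarchical latent class models for cluster analysis. *JMLR*, 2004.
- P. Zwiernik. Latent tree models. arXiv:1708.00847, 2017.

# Appendix

**Organization.** Sections A and B prove the hardness results. Section C proves Theorem 2 in a slightly more general form, which Section D uses to prove Theorem 3.

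## A Proof of Theorem 1

There is a constant $\gamma>0$ such that it is NP-hard to estimate the vertex cover number of a graph of maximum degree three with relative error $\gamma$ (Alimonti and Kann, 2000). Let $G$ be such a graph, with vertices $1,\dots,m$, none of them isolated. Let $E$ be its edge set and $\tau$ its vertex cover number, and put
$$A=2|E|+\tau.$$
Then $m\le A\le4m$. Since $|E|\le3\tau$, also $A\le7\tau$.

Choose $N=4^L$ with $m^C\le N<4m^C$, where $C\ge2$ is a constant fixed at the end. We assume that $m$ is large. Constants in $O(\cdot)$ depend only on $q$.

### A.1 The construction

The data set has $k\le qN$ samples:

- $N$ copies of each of the *backgrounds* $g_0,\dots,g_{q-2}$;
- one copy of each of the *guards* $b_1,\dots,b_{q-1}$;
- one *edge sample* $y_e$ for each $e\in E$.

The tree has a path of hidden nodes starting at the root, called the *spine*. Every spine node has one child off the spine. The last spine node has one more leaf, where all samples read $0$. The spine is divided into $N$ *rounds*, each made of the consecutive parts
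$$F_0,\ M,\ F_1,\ v_1,\ F_2,\ v_2,\ \dots,\ F_m,\ v_m,\ F_{m+1},\ M'.$$

- Each *filter* $F_i$ has $N^4$ spine nodes, each with a leaf. On these leaves the guards read $1$ and all other samples read $0$.
- The *markers* $M$ and $M'$ have $q-2$ spine nodes, each with a leaf. There $g_s$ reads $1^s0^{q-2-s}$ and the guards read zeros. In odd rounds, edge samples agree with $g_0$ on $M$ and with $g_1$ on $M'$. In even rounds, $g_0$ and $g_1$ exchange these roles.
- The spine node $v_i$ carries *branch $i$*, a path of $(q-1)L$ hidden nodes, each with a leaf. The branch is divided into $L$ *windows* of $q-1$ consecutive nodes. On each window, $b_r$ reads $1^r0^{q-1-r}$ and all samples other than guards read zeros.
- The last node of branch $i$ has a second leaf, the *probe*, which belongs to no window. There $y_e$ reads $1$ if $i\in e$, and all other samples read $0$.

The tree is binary and the instance has polynomial size. Both bounds below hold for any leaf alphabet containing $\{0,1\}$.

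### A.2 The upper bound

**Lemma 2.** $\mathrm{opt}\le N\,(A\ln N+O(m))$.

*Proof.* Let $S$ be a minimum vertex cover, and assign each edge to an endpoint in $S$. We define an extension in which $X$ is a function of $J$, with states $0,\dots,q-1$.

On the spine, $g_s$ has state $s$ and all guards have state $q-1$. If $e$ is assigned to $i$, then in odd rounds $y_e$ has state $0$ above $v_i$, state $q-1$ at $v_i$, and state $1$ below $v_i$. In even rounds $0$ and $1$ are exchanged.

States are constant along each branch. If $i\notin S$, then $b_r$ has state $r$ in branch $i$ and all other samples have state $0$. If $i\in S$, we make two changes: $b_2$ joins $b_1$ in state $1$, and the edge samples assigned to $i$ take state $2$.

We bound $\sum_vkH(X_v\mid X_{\mathrm{pa}(v)})$. Separating $b$ samples from the rest of a parent state contributes at most $b(\ln k+1)$. The root contributes at most $k\ln q=O(N)$. In each round, the only other nonzero terms are these.

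1. At $v_i$, the samples assigned to $i$ leave their state. This costs at most $|E|(\ln k+1)$ in total.
2. At probe $i$, the samples $y_e$ with $i\in e$ that are not assigned to $i$ separate from state $0$. This also costs at most $|E|(\ln k+1)$.
3. At the two children of $v_i$, the at most $q+2$ samples in state $q-1$ separate. This costs $O(m)$.
4. For $i\in S$, the guards $b_1,b_2$ differ on one leaf per window. This costs $2L\ln2=\ln N$ per branch.

As $\ln k=\ln N+O(1)$, Lemma 1 gives the bound. ∎

### A.3 The lower bound

**Lemma 3.** $\mathrm{opt}\ge NA\,(\ln N-O(\ln m+\ln\ln N))$.

*Proof.* Fix a model $\theta$. For a round and a sample $y$, let $P(y)$ be the probability that the leaves of the round read $y$, maximized over the state of its first spine node. By the Markov property, $P_\theta(y)$ is at most the product of these numbers over all rounds. It therefore suffices to prove, for each round, that
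$$\Gamma:=-\sum_{j=1}^k\ln P(y^j)\ \ge\ A\,(\ln N-O(\ln m+\ln\ln N)).$$
By symmetry we take an odd round, and we may assume $\Gamma\le A\ln N$. Put
$$\delta=\frac{qA\ln N}{N},\qquad \Delta=2qL\delta,\qquad U=\ln\frac1\Delta=\ln N-O(\ln m+\ln\ln N).$$
For large $m$ we have $1/N\le\delta\le\Delta<1/2$. From now on, "leaves" means leaves of this round.

Start the round in a state attaining $P(g_s)$. Since $g_s$ has $N$ copies, the round fails to read $g_s$ with probability at most $\Gamma/N\le\delta/q$. For each hidden node $u$, let $a^s_u$ be a most likely state of $u$ in this process. It has probability at least $1/q$, so
$$\Pr[\text{the leaves below }u\text{ do not read }g_s\mid X_u=a^s_u]\le\delta.\tag{1}$$
This conditional probability does not depend on how the round is started.

The backgrounds differ on $M'$. So at a spine node $u$ above $M'$, (1) implies that $a^0_u,\dots,a^{q-2}_u$ are distinct. We call these states *heavy* and the remaining state *light*.

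**Claim 1.** *Each filter $F_i$ has a node $c_i$ whose leaf reads $0$ with probability at most $\delta^3$ when $c_i$ is light.*

*Proof.* Leaves are independent given the hidden states, and $P(b_1)\ge e^{-\Gamma}$. Hence some node of $F_i$ has a state in which its leaf reads $1$ with probability at least
$$e^{-\Gamma/N^4}\ge1-N^{-3}\ge1-\delta^3.$$
By (1), this state is not heavy. ∎

Let $Q_i(y)$ be the probability that branch $i$, including its probe, reads $y$, maximized over the state of $v_i$. All samples $y_e$ with $i\in e$ agree on this branch. Write $\rho_i$ for their common value of $Q_i$.

**Claim 2.** $\rho_i\prod_{r=1}^{q-1}Q_i(b_r)\le\Delta$.

*Proof.* Let $y$ be one of the $q$ patterns $b_1,\dots,b_{q-1},y_e$, where $i\in e$. If $u$ is the first node of a window, then $y$ has a $1$ on some leaf below $u$, while $g_0$ has none. By (1) and a union bound, the probability that the branch reads $y$ while some such $u$ is in state $a^0_u$ is at most $L\delta$. Consequently
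$$Q_i(y)\le L\delta+\prod_wt_w(y).$$
Here $w$ ranges over windows, and $t_w(y)$ is the probability that $w$ reads $y$, maximized over the states other than $a^0_u$ of its first node $u$.

The $q$ patterns are distinct on each window, and only $q-1$ states are allowed. So two patterns have the same maximizing state, and their values of $t_w$ sum to at most $1$. Thus $\prod_yt_w(y)\le1/4$ for each $w$.

Raising each of $q$ numbers by at most $L\delta$, within $[0,1]$, raises their product by at most $qL\delta$. Hence $\prod_yQ_i(y)\le4^{-L}+qL\delta\le\Delta$. ∎

**Claim 3.** *For $e=\{i,i'\}$, we have $P(y_e)\le(3m+6)\,\Delta^2\max\{\Delta,\rho_i,\rho_{i'}\}$.*

*Proof.* For $0\le t\le m+1$, let *segment $t$* consist of the spine nodes from $c_t$ to just before $c_{t+1}$, with their attached leaves and branches. The last segment runs to the end of the round. Segment $0$ contains $M$, segment $t$ contains $v_t$ for $1\le t\le m$, and segment $m+1$ contains $M'$. Define two kinds of events.

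- $B_t$: for some $s$, node $c_t$ is in state $a^s_{c_t}$ and segment $t$ does not read $g_s$.
- $B'_t$, for $t\le m$: nodes $c_t$ and $c_{t+1}$ are in states $a^s_{c_t}$ and $a^{s'}_{c_{t+1}}$ with $s\ne s'$.

Condition on the state of $c_t$ and on all variables not below it. By (1), $B_t$ has probability at most $\delta$. After $B'_t$, the marker $M'$ reads $g_{s'}$, and so does not read $g_s$, with probability at least $1-\delta$. Hence (1) bounds the probability of $B'_t$ by $\delta/(1-\delta)\le2\delta$. Moreover, $B'_t$ depends only on the spine. So for $t\in e$, the probability that $B'_t$ holds and branch $t$ reads $y_e$ is at most $2\delta\rho_t$. These conditional bounds multiply across distinct segments.

Suppose the round reads $y_e$. By Claim 1, the case in which some $c_t$ is light contributes probability at most $(m+2)\delta^3$. Otherwise all the $c_t$ are heavy, and the probes force both $B_i$ and $B_{i'}$.

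If no $B'_t$ occurs, all the $c_t$ have the same index $s$. Since $y_e$ differs from $g_s$ on $M$ or on $M'$, one of $B_0,B_{m+1}$ then occurs. A union bound over $B_0$, $B_{m+1}$ and the $m+1$ events $B'_t$ gives
$$P(y_e)\le(m+2)\delta^3+2\delta^3+2(m-1)\delta^3+2\delta^2(\rho_i+\rho_{i'}).$$
The claim follows since $\delta\le\Delta$. ∎

Set $r_i=\min\{1,\ln(1/\rho_i)/U\}\in[0,1]$. Branches are independent given the spine, so $P(b)\le\prod_iQ_i(b)$ for each guard $b$. By Claim 2, the guards contribute at least $U\sum_i(1-r_i)$ to $\Gamma$. Adding the edge samples and using Claim 3,
$$\Gamma\ge U\Big[2|E|+\sum_i(1-r_i)+\sum_{\{i,i'\}\in E}\min\{r_i,r_{i'}\}\Big]-|E|\ln(3m+6).$$

Draw $\alpha$ uniformly from $[0,1]$ and let $S=\{i:r_i<\alpha\}$. The two sums are the expectations of $|S|$ and of the number of edges not covered by $S$. Adding one endpoint of each uncovered edge turns $S$ into a vertex cover, so the two sums total at least $\tau$. Hence $\Gamma\ge AU-|E|\ln(3m+6)$, which proves Lemma 3. ∎

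*Proof of Theorem 1.* By Lemmas 2 and 3,
$$\frac{\mathrm{opt}}{N\ln N}=A\,\big(1\pm(O(1/C)+o(1))\big).$$
Take $\varepsilon_0=\min\{\gamma,1\}/30$, which does not depend on $q$. Choose $C$ so that the relative error above is at most $\varepsilon_0$ for large $m$.

The cost of a $(1+\varepsilon_0)$-approximate model can be evaluated to high precision in polynomial time. It determines $A$, and so $\tau=A-2|E|$, to within $4\varepsilon_0A\le28\varepsilon_0\tau<\gamma\tau$. Obtaining such an estimate is NP-hard. ∎

## B Proof of Proposition 1

For a graph with $m$ vertices, it is NP-hard to compute
$$d^*=\max_{0<|S|<m}\frac{|E(S,\bar S)|}{|S|(m-|S|)}.$$
This is uniform sparsest cut in the complement graph (Matula and Shahrokhi, 1990; Bonsma et al., 2012).

Let $\zeta$ be a power of $1/2$ with $m^{-3}/2<\zeta\le m^{-3}$. Create a block of $w=m^{13}$ samples for each vertex, so that $k=mw$. Take a field $\mathbb F$ of characteristic two with $k\le|\mathbb F|<2k$, and distinct elements $\alpha_1,\dots,\alpha_k\in\mathbb F$.

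For each edge $uv$ and each affine map $f:\mathbb F\to\mathbb F$, create a leaf with alphabet $\{\pm1\}$. Sample $j$ reads $+1$ there if $f(\alpha_j)$ lies in a fixed subset of $\mathbb F$. That subset has density $(1+\zeta)/2$ for $j$ in block $u$, density $(1-\zeta)/2$ for $j$ in block $v$, and density $1/2$ otherwise. Each edge has $D=|\mathbb F|^2$ leaves, so $n=D|E|$. On a random leaf of a given edge, the $k$ entries are pairwise independent.

Let $\varphi(t)$ be $\ln2$ minus the entropy of a sign with mean $t$. From $\varphi(t)=\sum_{r\ge1}t^{2r}/(2r(2r-1))$ we get
$$t^2/2\le\varphi(t)\le t^2/2+t^4/5.$$

In an extension, a hidden state is described by its weights $x\in[0,1]^k$ on the samples. Let $\nu=\sum_jx_j$, let $s_v$ be the average weight in block $v$, and let $\sigma=\sum_vs_v=\nu/w$. Suppose $\nu>0$. On a random leaf of the edge $uv$, the weighted mean of the entries is $a+b$, where
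$$a=\zeta(s_u-s_v)/\sigma,\qquad \mathbb Eb=0,\qquad \mathbb Eb^2\le1/\nu,\qquad |b|\le2.$$
Using $|a|\le\zeta$ and $(a+b)^4\le8a^4+8b^4$, we obtain
$$\nu a^2/2\ \le\ \nu\,\mathbb E\varphi(a+b)\ \le\ (1+4\zeta^2)\,\nu a^2/2+7.$$

Summed over both states and all edges, $\nu a^2/2$ equals $w\zeta^2\Phi(s)/2$, where
$$\Phi(s)=\sum_{uv\in E}\Big[\frac{(s_u-s_v)^2}{\sigma}+\frac{(s_u-s_v)^2}{m-\sigma}\Big]$$
and $0/0=0$. This function is convex on $[0,1]^m$. Its maximum is therefore attained on $\{0,1\}^m$, and equals $md^*$.

In Lemma 1, the root contributes $kI(X_{\rm root};J)\in[0,n]$. Each leaf contributes $k\ln2$ minus the terms $\nu\varphi(a+b)$ of the two states. Therefore
$$\frac{2(nk\ln2-\mathrm{opt})}{Dw\zeta^2}=md^*+O\Big(\zeta^2m+\frac{|E|}{w\zeta^2}\Big)=md^*+O(m^{-5}).$$

Since $\mathrm{opt}\le nk\ln2$, taking $\varepsilon=1/(nk)$ gives $\mathrm{opt}$ to within $1$, and so $md^*$ to within $O(m^{-5})$. Distinct fractions with denominators at most $m^2$ differ by at least $m^{-4}$. This determines $d^*$ for large $m$. ∎

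## C Proof of Theorem 2

In a *tagged* instance, each sample comes with one of $q$ tags. The root has one distribution per tag, and the likelihood is conditional on the tags. Lemma 1 and its proof hold unchanged if we regard the tag as the state of the root's parent. Ordinary instances are those in which all tags are equal.

**Proposition 2.** *Fix $q$, $h$ and $0<\varepsilon\le1/2$. Given a tagged instance with at most $h$ hidden nodes and a number $\xi\in(0,1)$, one can compute a model of cost at most*
$$(1-\varepsilon)^{-2}\big((1+\varepsilon)\,\mathrm{opt}+3\xi\big)$$
*in time polynomial in the input size and $1/\xi$.*

The proposition needs no lower bound on $\mathrm{opt}$. Theorem 2 follows by taking $\xi=\varepsilon$, using $\mathrm{opt}>1$, and rescaling $\varepsilon$.

We first prove a sampling lemma. Its sample size depends neither on the alphabet nor on the entropy.

**Lemma 4.** *For all $\varepsilon,M>0$ there is an integer $R$ with the following property. Let $p$ be any distribution on a finite set, and let $\hat p$ be the empirical distribution of $R$ independent draws from $p$. Then*
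$$S(p,\hat p):=\sum_{y:\,\hat p(y)>0}p(y)\ln\frac1{\hat p(y)}+\sum_{y:\,\hat p(y)=0}p(y)\Big(\ln\frac1{p(y)}+M\Big)$$
*has expectation at most $(1+\varepsilon)H(p)$.*

*Proof.* Fix $y$ with $\alpha=p(y)>0$. Let $B=R\hat p(y)$, which is binomial, and let $t=B/(R\alpha)$. Put $Z=-\ln t$ if $B\ge1$, and $Z=M$ if $B=0$. The symbol $y$ contributes $\alpha(\ln(1/\alpha)+Z)$. It suffices to show $\mathbb EZ\le\varepsilon\ln(1/\alpha)$ for large $R$, uniformly in $\alpha$.

Suppose $\alpha<R^{-1/2}$. For $B\ge1$ we have $Z\le1/t\le2R\alpha/(B+1)$. Also $\mathbb E[1/(B+1)]\le1/((R+1)\alpha)$. Hence, for large $R$,
$$\mathbb EZ\le M+2\le(\varepsilon/2)\ln R\le\varepsilon\ln(1/\alpha).$$

Suppose $\alpha\ge R^{-1/2}$, and take $\ln R\ge\max\{1,M\}$. We claim that
$$Z\le(1-t)+4(\ln R)(1-t)^2.$$
For $t\ge1/2$ this follows from $-\ln t\le1/t-1=(1-t)+(1-t)^2/t$. For $t<1/2$ it follows from $Z\le\ln R$. Taking expectations,
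$$\mathbb EZ\le\frac{4(\ln R)(1-\alpha)}{R\alpha}\le\frac{4\ln R}{\sqrt R}\,\ln\frac1\alpha,$$
which suffices for large $R$. ∎

### C.1 The algorithm

Let $z$ range over the at most $q^h$ joint states of the hidden nodes. A *class* is a pair $c=(v,a)$ of a hidden node and a state, and $z\in c$ means $z_v=a$. A *row* is a pair $r=(i,a)$ of a leaf and a state of its parent. Its class is $c(r)=(\mathrm{pa}(i),a)$. Under $z$, leaf $i$ uses the row $r(i,z)=(i,z_{\mathrm{pa}(i)})$.

Put
$$\eta=\varepsilon q^{-h},\qquad W=\frac{\ln(1/\eta)}{\varepsilon},\qquad G=\Big\lceil\frac{2qhk}{\xi}\Big\rceil,\qquad \lambda_0=\frac{\xi}{nqk(k+1)}.$$
Take $R$ from Lemma 4 with $M=W+1$. The algorithm tries all of the polynomially many *guesses* consisting of:

1. tables for the hidden nodes whose entries are positive multiples of $1/G$;
2. an integer $N_c\in\{1,\dots,k+1\}$ for each class $c$;
3. a list of $R$ samples for each class, with repetitions allowed.

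Let $\pi_{jz}$ be the probability of $z$ under the guessed tables, given the tag of sample $j$. For $r=(i,a)$, let $\hat p_r$ be the empirical distribution of leaf $i$ on the list for $c(r)$. Call $(r,y)$ *unseen* if $y$ occurs at leaf $i$ in the data but $\hat p_r(y)=0$.

For each guess we solve a convex program. It has variables $x_{jz}\ge0$, and variables $\lambda_{ry}\in[\lambda_0,1]$ for the unseen pairs. The constraints are
$$\sum_zx_{jz}=1\quad\text{for all }j,\qquad\sum_j\sum_{z\in c}x_{jz}\le N_c\quad\text{for all }c.\tag{2}$$
With $r=r(i,z)$ and $y=y^j_i$, define
$$\omega_{jzi}=\begin{cases}\max\{W,\ln(x_{jz}/\lambda_{ry})\}&\text{if }(r,y)\text{ is unseen},\\ \ln(1/\hat p_r(y))&\text{otherwise.}\end{cases}$$
Let $\psi(x,\pi)=x\ln(x/\pi)-x+\pi$, which is nonnegative. The objective is
$$F(x,\lambda)=\sum_{j,z}F_{jz}+\sum_{(r,y)\text{ unseen}}N_{c(r)}\lambda_{ry},\qquad F_{jz}=\psi(x_{jz},\pi_{jz})+x_{jz}\sum_i\omega_{jzi}.$$

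The function $x\ln(x/\lambda)$ is jointly convex, so $F$ is convex. It is continuous on an explicit polytope, has polynomially bounded values, and can be evaluated to any precision. When (2) is feasible, the ellipsoid method finds a feasible rational point within $\xi$ of the minimum in polynomial time (Grötschel et al., 1988).

From this point we form a model $\theta$. It has the guessed hidden tables and the rows
$$\theta_r(y)=\frac{\hat p_r(y)+\lambda_{ry}}{1+\Lambda_r},\qquad\Lambda_r=\sum_y\lambda_{ry},$$
where $\lambda_{ry}=0$ unless $(r,y)$ is unseen. The algorithm returns the model of largest likelihood over all guesses.

### C.2 Correctness

**Claim 4.** *Every feasible $(x,\lambda)$ gives a model with $\mathrm{cost}(\theta)\le(1-\varepsilon)^{-2}F(x,\lambda)$.*

*Proof.* Fix $j$. *Discard* $z$ if $x_{jz}<\eta$ and $(r(i,z),y^j_i)$ is unseen for some $i$. Set $x'_z=0$ for discarded $z$, and $x'_z=x_{jz}$ otherwise. Then $\sigma=\sum_zx'_z\ge1-\varepsilon$.

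Let $\ell_z=-\sum_i\ln\theta_{r(i,z)}(y^j_i)$. Gibbs' inequality for the distribution $x'/\sigma$, followed by $-\sigma\ln\sigma\le1-\sigma$, gives
$$-\sigma\ln P_\theta(y^j)\le\sum_zx'_z\Big(\ell_z+\ln\frac{x'_z}{\pi_{jz}}\Big)-\sigma\ln\sigma\le\sum_z\big[x'_z\ell_z+\psi(x'_z,\pi_{jz})\big].\tag{3}$$

Suppose $z$ is kept. If $(r,y)=(r(i,z),y^j_i)$ is unseen, then $x_{jz}\ge\eta$, so
$$\ln(1/\lambda_{ry})\le\ln(x_{jz}/\lambda_{ry})+\varepsilon W\le(1+\varepsilon)\,\omega_{jzi}.$$
Since $\ln(1+\Lambda_r)\le\Lambda_r$, it follows that
$$\ell_z\le(1+\varepsilon)\sum_i\omega_{jzi}+\sum_i\Lambda_{r(i,z)}.$$

Suppose $z$ is discarded. Its term on the right of (3) is $\pi_{jz}$, whereas
$$F_{jz}\ge\min_{t\ge0}\,[\psi(t,\pi_{jz})+Wt]=(1-e^{-W})\,\pi_{jz}\ge(1-\varepsilon)\,\pi_{jz}.$$

In both cases, the term of $z$ in (3) is at most $F_{jz}/(1-\varepsilon)+x_{jz}\sum_i\Lambda_{r(i,z)}$. By (2), the second summands total at most $\sum_rN_{c(r)}\Lambda_r$ over all $j$ and $z$. Summing (3) over $j$ gives $(1-\varepsilon)\,\mathrm{cost}(\theta)\le F/(1-\varepsilon)$. ∎

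**Claim 5.** *Some guess has a feasible point with $F(x,\lambda)\le(1+\varepsilon)\,\mathrm{opt}+2\xi$.*

*Proof.* Let $\theta^*$ be optimal, with prior $\pi^*_{jz}$, posterior $x_{jz}$ and rows $p_r$. Put $\nu_c=\sum_j\sum_{z\in c}x_{jz}$. By Lemma 1, for a row $r=(i,a)$ of class $c$,
$$\sum_{j:\,y^j_i=y}\ \sum_{z\in c}x_{jz}=\nu_c\,p_r(y).\tag{4}$$
The equality case of Gibbs' inequality then gives
$$\mathrm{opt}=\sum_j\mathrm{KL}(x_j\,\|\,\pi^*_j)+\sum_r\nu_{c(r)}H(p_r).\tag{5}$$

We now choose the guess. Replace each entry $t$ of a hidden table of $\theta^*$ by $(\lfloor(G-q)t\rfloor+1)/G$, and add any missing mass to an arbitrary entry of the same distribution. Each new entry is at least $1-q/G$ times the old one. Hence $\ln(\pi^*_{jz}/\pi_{jz})\le2qh/G\le\xi/k$, and
$$\sum_{j,z}\psi(x_{jz},\pi_{jz})\le\sum_j\mathrm{KL}(x_j\,\|\,\pi^*_j)+\xi.$$

Take $N_c=\lfloor\nu_c\rfloor+1$, so that (2) holds. Draw the $R$ members of the list for $c$ independently, choosing $j$ with probability $\sum_{z\in c}x_{jz}/\nu_c$. If $\nu_c=0$, use any list. By (4), whenever $\nu_{c(r)}>0$, the distribution $\hat p_r$ is the empirical distribution of $R$ independent draws from $p_r$.

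For an unseen pair $(r,y)$ with $c=c(r)$, set
$$\lambda_{ry}=\max\{\lambda_0,\ \nu_c\,p_r(y)/N_c\}.$$
There are at most $nqk$ unseen pairs. So the last sum in $F$ is at most $\xi+\sum_{(r,y)\text{ unseen}}\nu_{c(r)}\,p_r(y)$.

Suppose $x_{jz}>0$ and $(r,y)=(r(i,z),y^j_i)$ is unseen. Then $p_r(y)>0$. Since $x_{jz}\le\min\{1,\nu_c\}$ and $N_c\le2\max\{1,\nu_c\}$, we have $x_{jz}/\lambda_{ry}\le2/p_r(y)$. As $W\ge\ln2$, this gives
$$\omega_{jzi}\le W+\ln(1/p_r(y)).$$

Combining these bounds with (4),
$$F(x,\lambda)\le\sum_j\mathrm{KL}(x_j\,\|\,\pi^*_j)+\sum_r\nu_{c(r)}\,S(p_r,\hat p_r)+2\xi.$$
By Lemma 4 and (5), the right side has expectation at most $(1+\varepsilon)\,\mathrm{opt}+2\xi$. Some choice of lists therefore attains this bound. ∎

Claims 4 and 5, together with the optimization error $\xi$, prove Proposition 2. ∎

## D Proof of Theorem 3

**Lemma 5.** *There is $\kappa=\kappa(q,\beta)$ with the following property. If $Z$ takes at most $q$ values, and $Y$ takes $q$ values, each with probability at least $\beta$, then $H(Z\mid Y)\le\kappa H(Y\mid Z)$.*

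*Proof.* Let $f(a)$ be a most likely value of $Y$ given $Z=a$, and let $\mu=\Pr[Y\ne f(Z)]$. Every distribution $p$ satisfies $1-\max p\le H(p)$, so $\mu\le H(Y\mid Z)$.

If $\mu\ge\beta/2$, then $H(Z\mid Y)\le\ln q\le(2\ln q/\beta)\,H(Y\mid Z)$.

Otherwise $f$ is onto, and hence a bijection. Rename values so that $f$ is the identity. Then $\Pr[Z=a]\ge\beta/2$ for all $a$. Write $p_{ab}=\Pr[Z=a,Y=b]$, so that
$$H(Z\mid Y)=\sum_{a\ne b}p_{ab}\ln\frac{\Pr[Y=b]}{p_{ab}}+\sum_bp_{bb}\ln\frac{\Pr[Y=b]}{p_{bb}}.$$
Since $\Pr[Y=b]\le(2/\beta)\Pr[Z=a]$, the first sum is at most $H(Y\mid Z)+\mu\ln(2/\beta)$. By $\ln t\le t-1$, the second is at most $\mu$. Thus $\kappa=\max\{2\ln q/\beta,\ 2+\ln(2/\beta)\}$ works. ∎

*Proof of Theorem 3.* Let $(J,X)$ be the posterior extension of an optimal model. Put $c_v=I(X_v;J\mid X_{\mathrm{pa}(v)})$, so that $k\sum_vc_v=\mathrm{opt}$.

Order the children of every node. For a non-root hidden node $v$, let $\ell(v)$ be the leaf reached by moving to the first child and then always to the last child. First and last children are distinct, so the paths from $v$ to $\ell(v)$ are edge-disjoint for different $v$. Let $D_v$ be the sum of $c_w$ over the nodes $w$ of this path, including $v$. Then
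$$k\sum_vD_v\le2\,\mathrm{opt}.$$

Write $Y_v=X_{\ell(v)}$, which is a function of $J$. Given $J$, the variables on the path form a Markov chain. So the information that $X_w$ carries about $J$, given its parent and any higher ancestors, is at most $c_w$. The chain rule yields
$$H(Y_v\mid X_{\mathrm{pa}(v)})=I(Y_v;J\mid X_{\mathrm{pa}(v)})\le D_v.$$
Likewise $H(Y_v\mid X_v)\le D_v$. Lemma 5 then gives $H(X_v\mid Y_v)\le\kappa D_v$.

To *cut* at $v$, detach the subtree of $v$ and tag each sample in it by its value at $\ell(v)$. Also give $\mathrm{pa}(v)$ a new leaf carrying the same values. Cutting at a set $S$ of non-root hidden nodes produces tagged instances, which we call *pieces*.

Models for the pieces combine into a model for $T$. For $v\in S$, set
$$\theta_v(b\mid a)=\sum_y\theta_{\text{new leaf}}(y\mid a)\,\theta_{\text{tagged root}}(b\mid y).$$
Keep only the term $y=y^j_{\ell(v)}$ in each such sum. This shows that $P_\theta(y^j)$ is at least the product of the probabilities of sample $j$ in the pieces. Hence $\mathrm{cost}(\theta)$ is at most the sum of their costs.

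Conversely, $(J,X)$ induces an extension of each piece that is Markov given $J$. A cut at $v$ replaces the term $c_v\ge0$ by
$$H(Y_v\mid X_{\mathrm{pa}(v)})+I(X_v;J\mid Y_v)\le(1+\kappa)D_v.$$
By Lemma 1, the optima of the pieces sum to at most $\mathrm{opt}+(1+\kappa)\,k\sum_{v\in S}D_v$.

Let $s=\lceil2(1+\kappa)/\varepsilon\rceil$, and let $S_t$ be the set of non-root hidden nodes whose depth is $t$ modulo $s$. These $s$ sets are disjoint. So for some $t$, the last bound with $S=S_t$ is at most $(1+\varepsilon)\,\mathrm{opt}$.

Cutting at $S_t$ gives at most $n$ pieces, each with at most $s(d+1)^s$ hidden nodes. For every $t$, apply Proposition 2 to each piece with $\xi=\varepsilon/n$, and combine the resulting models. The best of these $s$ models has cost at most
$$(1-\varepsilon)^{-2}\big((1+\varepsilon)^2\,\mathrm{opt}+3\varepsilon\big)=(1+O(\varepsilon))\,\mathrm{opt}.$$
Rescaling $\varepsilon$ completes the proof. ∎
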